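# The Worst-Case Sample Complexity of Steady-State Phenotype Classification from Pathway Knowledge: Unknown Parameters Times Feedback Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathway knowledge reduces a gene regulatory network to a small number of unknown parameters, and it is natural to expect that a classifier then needs a proportionate number of steady-state samples. This paper shows that the worst-case requirement is larger, and determines its order. We consider synchronous probabilistic Boolean networks with $N$ genes, independent gene flips of fixed probability $p\in(0,1/2)$, at most $d\le N$ unknown truth-table probabilities, and feedback modules of at most $s$ genes. With equally likely labels and $n$ sample points per label, the worst-case minimax excess error has order $\min\{1,\sqrt{ds/n}\}$, provided $s$ is large and $N,n\le 2^{cs}$. The constants depend only on $p$. Maximum likelihood on a sufficiently fine grid attains this rate. The lower bound holds even when every regulatory rule is known and the in-degree is at most a constant depending on $p$, with unrestricted out-degree. For this in-degree bound and a small fixed excess error, $\Theta(N^2)$ sample points are therefore necessary and sufficient in the worst case, whether or not the wiring is known. The proof builds a noisy network of $O(s)$ genes that computes reliably with order $s$ bits of memory for exponential time, recovers from every state, and has a prescribed steady state.

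*Keywords:* Steady-state classifier, pathway knowledge, uncertainty class, sample complexity, probabilistic Boolean network, reliable computation

## 1. Introduction

A phenotype classifier based on $N$ binary gene expressions has $2^N$ states to label, and it must usually be designed from far fewer specimens. Prior knowledge has to make up the difference. Known pathways determine a network up to a few uncertain transitions [2, 3]. Each compatible network has a steady-state distribution, so the pathways yield an uncertainty class of feature distributions. Esfahani et al. [1] proposed designing classifiers from such classes. They introduced the regularized maximum-likelihood (RML) rule and showed by simulation that it improves on the histogram rule in an NF-κB model with nine genes and three unknown probabilities.

Related work has developed optimal Bayesian classifiers [4], priors built from pathways [5], classifiers for network trajectories [6], and surrogate likelihoods for non-equilibrium steady states [7]. These studies do not determine how many specimens are still needed once the pathways are known. Counting parameters suggests an answer. For Ising models, for example, the minimax sample size for estimation in total variation is proportional to the number of parameters [8].

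We show that this count fails for steady states of regulatory networks. In the worst case each unknown probability costs as much as $s$ ordinary parameters, where $s$ is the size of the largest strongly connected component of the wiring diagram. For a fixed perturbation probability, large $s$, $d\le N$ and $N,n\le2^{cs}$, the worst-case minimax excess error has order

$$\min\{1,\sqrt{ds/n}\}.$$

Both $d$ and $s$ can be read from the pathway model before any data are collected.

The upper bound uses standard tools [9, 10]. The main result is the lower bound. It stores many bits in the digits of one real parameter, an idea familiar from neural networks [11, 12] and from computation with biased coins [13]. Three difficulties are specific to the present setting:

1. Every gene is flipped with constant probability at every step, and the digits take exponential time to extract.
2. The steady state includes the aftermath of arbitrarily rare failures.
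3. The designer observes all genes, so the network's working memory must not reveal the digits.

The first difficulty belongs to the theory of reliable computation [14–17]. A sharp bound needs constant space overhead together with a lifetime exponential in the number of genes. We do not know a published simulation theorem in this form, so we prove the one required. It uses expander codes [18, 19] and the locally stochastic error bounds common in fault-tolerance theory [20].

Section 2 defines the model. Sections 3 and 4 give the upper and lower bounds. Section 5 draws consequences for the use of pathway knowledge, and Section 6 concludes. The longer proofs are in the appendices.

We write $[k]=\{1,\dots,k\}$ and $\mathrm{TV}$ for total variation distance. If $\nu$ is a distribution and $Q$ a Markov kernel, $\nu Q$ is the output distribution. The letters $c$ and $C$ denote positive constants that may change from line to line.

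## 2. Uncertainty classes of networks

### 2.1. Templates

A probabilistic Boolean network has states in $\{0,1\}^N$. Each gene has a set of regulators and a table that assigns a probability to each pattern of regulator values. At every step, all genes independently draw Bernoulli values with the probabilities selected by the current state. Each value is then flipped independently with probability $p\in(0,1/2)$. This is the additive perturbation model used in [6]. The chain has a unique steady-state distribution.

A *template* specifies $p$, the wiring, and all table entries except $d$ of them. The unknown entries form a vector $\theta\in[0,1]^d$. The template defines the uncertainty class
$$\Pi=\{\pi_\theta:\theta\in[0,1]^d\}$$
of steady-state distributions. Its *in-degree* is the largest number of regulators of a gene. Its *feedback size* is the number of genes in the largest strongly connected component of the wiring.

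### 2.2. Minimax excess error

The labels $0$ and $1$ are equally likely, and label $y$ has feature distribution $\pi^y\in\Pi^y$. The sample consists of $n$ independent states from each label. Let $\epsilon(\psi)$ be the true error of a classifier $\psi$. The Bayes error is $\epsilon_{Bayes}=\frac12(1-\mathrm{TV}(\pi^0,\pi^1))$. Define

$$R_n(\Pi^0,\Pi^1)=\inf_{\psi_n}\ \sup_{\pi^0\in\Pi^0,\ \pi^1\in\Pi^1}\ \mathrm E[\epsilon(\psi_n)]-\epsilon_{Bayes},$$

where the infimum is over all rules, including randomized ones.

The plug-in classifier built from estimates $\hat\pi^0,\hat\pi^1$ assigns label $1$ where $\hat\pi^1\ge\hat\pi^0$. Summing over the states where it disagrees with the Bayes classifier gives

$$\epsilon(\psi_n)-\epsilon_{Bayes}\le \mathrm{TV}(\hat\pi^0,\pi^0)+\mathrm{TV}(\hat\pi^1,\pi^1).\tag{1}$$

## 3. Upper bounds for the true error

Feedback limits how quickly the steady state can vary with the parameters.

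**Lemma 1** (Sensitivity of the Steady State)**.** *For a template with $N$ genes, $d$ unknown entries and feedback size at most $s$,*
$$\mathrm{TV}(\pi_\theta,\pi_{\theta'})\le dN(2p)^{-s}\|\theta-\theta'\|_\infty .$$

*Proof.* See Appendix A. □

**Theorem 1** (Attainable Excess Error)**.** *Let $\Pi^0$ and $\Pi^1$ come from possibly different templates with $N$ genes, perturbation probability $p$, at most $d\ge1$ unknown entries and feedback size at most $s$. There is an absolute constant $C$ for which the following hold.*

*(a) Let $g=\lceil dNn^2(2p)^{-s}\rceil$. For each label, maximize the likelihood with all unknown entries restricted to $\{0,1/g,\dots,1\}$. If $\pi^y\in\Pi^y$ for both labels, the plug-in classifier satisfies*
$$\mathrm E[\epsilon(\psi_n)]-\epsilon_{Bayes}\le C\sqrt{\frac{d\,[\,s\ln\frac1{2p}+\ln(2dNn)\,]}{n}} .$$

*(b) There is a plug-in rule such that, for arbitrary distributions $\pi^0,\pi^1$,*
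$$\mathrm E[\epsilon(\psi_n)]-\epsilon_{Bayes}\le C\sqrt{\frac{dN}{n}}+3\sum_{y=0}^1\inf_{\pi\in\Pi^y}\mathrm{TV}(\pi^y,\pi).$$

*Proof.* See Appendix A. □

The rule in (a) is the one called MAP in [1], with a specified grid. The bound in (b) does not depend on $p$, and it allows the pathway model to be wrong.

## 4. A matching lower bound

**Theorem 2** (Unavoidable Excess Error)**.** *For every $p\in(0,1/2)$ there are constants $K$, $s_0$ and $c>0$ with the following property. Let $s_0\le s\le N\le 2^{cs}$ and $1\le d\le N$. Then there is a template with $N$ genes, perturbation probability $p$, in-degree at most $K$, feedback size at most $s$ and at most $d$ unknown entries, whose uncertainty class satisfies*
$$R_n(\Pi,\Pi)\ge c\min\Big\{1,\sqrt{\frac{ds}{n}}\Big\}\qquad\text{for all }1\le n\le2^{cs}.$$
*In this template every gene with regulators has a known deterministic rule. Only activation probabilities of unregulated genes are unknown.*

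*Proof.* See Appendix B. □

The proof uses a network whose steady state shows one randomly chosen entry of a large array and essentially nothing else. Let $\mathcal Z=[d_0]\times[k]\times\{\pm1\}$. For $a\in\{\pm1\}^{d_0\times k}$ and $\varepsilon\in[0,1)$, define a distribution on $\mathcal Z$ by
$$\nu_{a,\varepsilon}(j,i,b)=\frac{1+\varepsilon\, b\,a_{ji}}{2d_0k}.$$

**Lemma 2** (Programmable Steady States)**.** *For every $p\in(0,1/2)$ there are positive constants $K,C_p,c_p,k_0$ such that the following holds for all powers of two $k\ge k_0$ and $1\le d_0\le c_pk$. There is a template with perturbation probability $p$, at most $C_pk$ genes and in-degree at most $K$. Its regulated genes have known deterministic rules, and it has $d_0$ unknown entries. There are also a kernel $Q$ from $\mathcal Z$ to network states and a map $\rho$ from network states to $\mathcal Z$ such that, with $\gamma=C_p2^{-k}$:*

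*(a) $Q(z,\{x:\rho(x)=z\})\ge1-\gamma$ for every $z\in\mathcal Z$.*

*(b) For every $a$ and every multiple $\varepsilon$ of $2^{-k}$ in $[0,1)$, there is a $\theta$ with $\mathrm{TV}(\pi_\theta,\nu_{a,\varepsilon}Q)\le\gamma$.*

*Proof.* See Appendices C and D. □

The kernel $Q$ does not depend on $a$ or $\varepsilon$. Thus a family with $d_0$ parameters contains, up to exponentially small error, a statistical problem with $d_0k$ unrelated signs.

Informally, the network picks $(j,i)$ at random and measures the $j$th of $d_0$ statistics of its inputs to exponential precision. It keeps a noisy copy of one digit, erases everything else, and waits. A rare restart signal repeats this cycle and also repairs any failure. The computation may take exponential time, and this freedom allows the construction to use only $O(k)$ genes.

## 5. The value of pathway knowledge

### 5.1. The sample-size law

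**Corollary 1** (Worst-Case Minimax Rate)**.** *Fix $p$, and let $K,N,s,d,n$ be as in Theorem 2. Over pairs of templates with $N$ genes, in-degree at most $K$, feedback size at most $s$ and at most $d$ unknown entries, the supremum of $R_n(\Pi^0,\Pi^1)$ is $\min\{1,\sqrt{ds/n}\}$ up to factors depending only on $p$.*

*Proof.* In this range $\ln(2dNn)=O(s)$, so Theorem 1(a) matches Theorem 2. □

### 5.2. Knowing the wiring

**Corollary 2** (Quadratic Sample Complexity)**.** *Fix $p$ and take $K,c$ from Theorem 2. Let $N$ be large and $n\le2^{cN}$. Suppose both networks have $N$ genes, perturbation probability $p$ and in-degree at most $K$. Up to factors depending only on $p$, the minimax excess error is $\min\{1,N/\sqrt n\}$ in each of the following cases:*

1. *Nothing else is known.*
2. *The wiring is known, and it is the least favorable one.*
3. *The wiring and the tables of all regulated genes are known, and they are the least favorable ones.*

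*If the wiring is unknown but all table entries are known to lie in $\{0,1\}$, the minimax excess error is $O(\sqrt{N\ln N/n})$.*

*Proof.* The risk can only decrease from case 1 to case 3. Theorem 2 with $s=d=N$ bounds case 3 from below. In case 1 there are at most $N^{KN}$ wirings, allowing redundant regulators, and each has at most $2^KN$ entries. The union of the grids of Theorem 1(a) therefore has logarithmic size $O(N^2)$, and the proof of that part applies to the union. There are only $\exp(O(N\ln N))$ networks with deterministic tables, so the last claim follows from (1) and (A.1). □

For constant accuracy in the worst case, knowing the wiring saves only a constant factor in sample size. Knowing that the rules are deterministic saves a factor of order at least $N/\ln N$.

### 5.3. Comparison to RML

At a state absent from the sample, the RML estimate of [1] is a multiple of the average of the uncertainty class. If both labels use the same class, the RML classifier is therefore constant on unsampled states, whatever its regularization parameters. In our model every state has steady-state probability at most $(1-p)^N$. The RML error is then at least $\frac12-n(1-p)^N$.

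In this situation RML needs exponentially many sample points to beat guessing by a constant. The rules of Theorem 1 need polynomially many, because they use the data to choose within the class.

## 6. Conclusion

In the range covered by Corollary 1, the worst-case sample size for steady-state classification is governed by the number of unknown probabilities multiplied by the size of the largest feedback module. Neither constant noise nor a sufficiently large constant bound on the in-degree removes the second factor.

The networks in the lower bound are engineered. Their in-degree is a large constant, and a few of their genes regulate many others. We do not claim that typical biological networks are this hard, or that the rules of Theorem 1 are computationally efficient. The result shows that a general guarantee based on parameter counting needs a further assumption, such as small feedback modules. It remains open whether the same rate holds for in-degree two or for bounded out-degree.

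## Appendix A. Proof of Lemma 1 and Theorem 1

**Lemma 1.** Equivalently, each gene is refreshed by a fair bit with probability $2p$ and otherwise follows its table. Run copies of the chain $P_\theta$ from all initial states, using common randomness. Order the strongly connected components topologically.

Once the copies agree on all earlier components, they agree forever on the next component after one step in which all of its genes are refreshed. All copies have therefore merged by a random time $\tau$ with $\mathrm E\tau\le N(2p)^{-s}$. Hence $P_\theta^t$ contracts total variation by the factor $\Pr(\tau>t)$.

Corresponding rows of $P_\theta$ and $P_{\theta'}$ are within $d\|\theta-\theta'\|_\infty$ in total variation. The lemma follows from
$$\pi_{\theta'}-\pi_\theta=\sum_{t\ge0}\pi_{\theta'}(P_{\theta'}-P_\theta)P_\theta^t .$$

**Theorem 1(a).** First suppose that the data come from a member $\pi$ of a finite class $\mathcal G$. Put $\alpha(\pi')=\sum_x\sqrt{\pi(x)\pi'(x)}$. By Markov's inequality, the likelihood of $\pi'$ is at least that of $\pi$ with probability at most $\alpha(\pi')^n$. The maximum-likelihood estimate thus satisfies $\Pr(1-\alpha(\hat\pi)\ge u)\le|\mathcal G|e^{-nu}$. Since $\mathrm{TV}^2\le2(1-\alpha)$, integration gives

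$$\mathrm E\,\mathrm{TV}(\hat\pi,\pi)\le\sqrt{2(1+\ln|\mathcal G|)/n}.\tag{A.1}$$

By Lemma 1, the true distribution is within $n^{-2}$ of a grid distribution, so the two sample laws are within $1/n$. Thus (A.1) holds for the true distribution with an extra term $2/n$ and with $|\mathcal G|\le(g+1)^d$. Now apply (1).

**Theorem 1(b).** The entries of $P_\theta$ are polynomials of degree at most $N$. The probability $\pi_\theta(x)$ is proportional to the positive principal minor of $I-P_\theta$ obtained by deleting $x$. Hence $\pi_\theta(x)-\pi_{\theta'}(x)$ has the sign of a polynomial of degree at most $N2^{N+1}$ in $2d$ variables.

Warren's bound states that $\ell\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(8eD\ell/v)^v$ sign patterns [10]. It follows that the sets $\{x:\pi_\theta(x)>\pi_{\theta'}(x)\}$ have VC dimension $V=O(dN)$.

When these sets have VC dimension $V$, the minimum-distance estimate satisfies
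$$\mathrm E\,\mathrm{TV}(\hat\pi,\pi)\le3\inf_\theta\mathrm{TV}(\pi,\pi_\theta)+C\sqrt{V/n}$$
for every $\pi$ [9]. Again apply (1). □

## Appendix B. Proof of Theorem 2

Constants in this appendix may depend on $p$.

**The template.** Let $k$ be the largest power of two with $C_pk\le s$. Let $d_0$ be the largest power of two not exceeding $\min\{d,c_pk\}$. Take
$$M=\min\{\lfloor d/d_0\rfloor,\lfloor N/s\rfloor\}$$
disjoint copies of the template of Lemma 2, with separate parameters. Add isolated genes with known tables to reach $N$ genes.

We have $Md_0\ge cd$. This is immediate if $d\le c_pk$ or $M=\lfloor d/d_0\rfloor$. Otherwise $d_0\ge cs$ and $M\ge N/(2s)\ge d/(2s)$. With $J=d_0k$, it follows that $MJ\ge cds$.

Let $\varepsilon$ be the largest integer power of two not exceeding
$$\min\Big\{\tfrac12,\ M^{-1/2},\ \tfrac1{16}\sqrt{J/n}\Big\}.$$
If the constant $c$ in the theorem is small enough, $\varepsilon$ is a multiple of $2^{-k}$.

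**An ideal problem.** On $\mathcal Z^M$, let label 0 have the uniform distribution $\mu_0$. Let label 1 have the distribution $\mu_a=\bigotimes_{l=1}^M\nu_{a^l,\varepsilon}$, where the $MJ$ signs in $a$ are independent and uniform.

We first bound the Bayes error. For a point $((j_l,i_l,b_l))_{l\le M}$, put $W=\sum_lb_la^l_{j_li_l}$, and let $t=M^{-1/2}$. The mean of $\sin(tW)$ is zero under $\mu_0$. Under $\mu_a$ it is the imaginary part of $(\cos t+\mathrm i\varepsilon\sin t)^M$. This number has modulus at least $1/2$. Its argument $M\arctan(\varepsilon\tan t)$ lies between $\frac\pi4\varepsilon\sqrt M$ and $\frac\pi2$. Hence the mean is at least $\varepsilon\sqrt M/4$, and

$$\mathrm{TV}(\mu_a,\mu_0)\ge\varepsilon\sqrt M/8.\tag{B.1}$$

Next we bound what can be learned. A given sign is observed $n/J$ times on average, and each observation carries at most $\varepsilon^2$ nats. By Pinsker's inequality, its posterior mean $\hat a$ satisfies $\mathrm E\hat a^2\le2n\varepsilon^2/J$.

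The posterior mean $\bar\mu$ of $\mu_a$ is a product over the $M$ copies. For each factor, the $\chi^2$-divergence from uniform is $\varepsilon^2$ times the average of $\hat a^2$ over that copy's signs. Therefore $\mathrm E\,\mathrm{KL}(\bar\mu\|\mu_0)\le2Mn\varepsilon^4/J$, and

$$\mathrm E\,\mathrm{TV}(\bar\mu,\mu_0)\le\varepsilon^2\sqrt{Mn/J}\le\varepsilon\sqrt M/16.\tag{B.2}$$

Every rule has average error at least $\frac12(1-\mathrm E\,\mathrm{TV}(\bar\mu,\mu_0))$. By (B.1) and (B.2), its average excess error is at least
$$\varepsilon\sqrt M/32\ge c\min\{1,\sqrt{ds/n}\}.$$

**Transfer to the network.** Choose parameters by Lemma 2(b), using $\varepsilon=0$ for label 0. A rule for the network gives a randomized rule for the ideal problem: apply $Q$ to each component of every training and test point, and simulate the isolated genes. The two expected errors differ by at most $(2n+1)M\gamma$.

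Applying $\rho$ to each copy shows that the network's Bayes error exceeds the ideal Bayes error by at most $2M\gamma$. Thus
$$R_n(\Pi,\Pi)\ge\varepsilon\sqrt M/32-(2n+3)M\gamma .$$
The first term is at least a constant times $n^{-1/2}$, and $k$ is proportional to $s$. For small $c$, large $s_0$ and $M,n\le2^{cs}$, the second term is at most half of the first. □

## Appendix C. Reliable registers

Let $L=2^m$ be large. In Appendices C and D, *bounded* means bounded by an absolute constant.

### C.1. Two codes

A *$\kappa$-corrector* with parameters $(D,\delta)$ for a code of length $\ell$ is a map $\Phi:\{0,1\}^\ell\to\{0,1\}^\ell$ with two properties:

- Each output coordinate reads at most $D$ inputs.
- Suppose $w$ is a codeword, $|S|\le\delta\ell$, and $\Phi(x)$ differs from $w$ throughout $S$. Then $x$ differs from $w$ in at least $\kappa|S|$ of the inputs read by $S$.

A corrector for a code is also one for each subcode. When $\delta\ell\ge1$, it fixes every codeword.

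**Lemma 3** (Codes)**.** *Let $\mathcal H$ be the length-$L$ code of affine functions on $\mathbb F_2^m$. There is a binary linear code $\mathcal C$, of length between $L$ and $CL$, such that:*

*(a) For every $\kappa$, both codes have $\kappa$-correctors whose parameters depend only on $\kappa$.*

*(b) On some set $I$ of $L$ coordinates, the words of $\mathcal C$ take all $2^L$ patterns.*

*(c) There is a bounded list of moves, closed under inversion, that preserve $\mathcal C$ and connect any two of its words. Each move permutes the coordinates or adds a fixed word.*

*Proof.* For (a) it suffices to take $\kappa=2$, since composing correctors multiplies $\kappa$ after $\delta$ is decreased.

*The code $\mathcal H$.* For each coordinate $v$, choose nine independent uniform pairs $(u,u')$. Output the majority of the nine estimates $x(u)+x(u')+x(u+u'+v)$.

If the corrector property fails for a set $S$ of size $r$, then some set of $2r$ coordinates meets at least $5r$ of the $9r$ triples belonging to $S$. Each triple meets a fixed such set with probability at most $6r/L$, independently. The probability of a failure of size $r$ is at most
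$$\binom Lr\binom L{2r}2^{9r}(6r/L)^{5r}\le(Cr^2/L^2)^r.$$
For small $\delta$, the sum over $1\le r\le\delta L$ is less than one. A suitable choice therefore exists.

*The code $\mathcal C$.* The groups $G_e=\ker(\mathrm{SL}_3(\mathbb Z/3^e)\to\mathrm{SL}_3(\mathbb Z/3))$ have odd order $3^{8(e-1)}$. They are quotients of one finite-index subgroup of $\mathrm{SL}_3(\mathbb Z)$, which has Kazhdan's property (T). Their Cayley graphs for a fixed generating set therefore have a uniform spectral gap [21].

Adding the identity and taking a fixed power gives a symmetric generating multiset $\mathcal A$ of fixed size $\Delta$, with all nontrivial eigenvalues at most $\Delta/240$ in absolute value. Take $\Delta$ large enough that the Gilbert–Varshamov bound gives a linear code $\mathcal C_0\subset\mathbb F_2^{\mathcal A}$ of rate at least $3/4$ and distance at least $\Delta/30$. Choose $G=G_e$ with $L\le|G|\le3^8L$.

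Regard $(g,a)\in G\times\mathcal A$ as an edge from a left vertex $g$ to a right vertex $ga$. Let $\mathcal C$ consist of the edge labelings that restrict to a word of $\mathcal C_0$ at every vertex [18]. Counting constraints gives $\dim\mathcal C\ge\Delta|G|/2\ge L$, which proves (b).

Left multiplication makes $\mathcal C$ a submodule of $\mathbb F_2[G]^\Delta$. Since $|G|$ is odd, Maschke's theorem shows that it is a direct summand. It is therefore generated by $\Delta$ words. As moves, take addition of these words and left multiplication by elements of $\mathcal A$. By conjugation they generate addition of every translate of these words, and hence of every codeword. This proves (c).

For (a), decode to the nearest word of $\mathcal C_0$ at all left vertices, then at all right vertices, and continue alternately for $r$ rounds [19]. Call a vertex *bad* in a round if its decoded word is wrong. A bad vertex has at least $\Delta/60$ wrong input edges. After the first round, each of these edges comes from a vertex that was bad in the preceding round.

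Let $U$ be a nonempty set of at most $|G|/480$ bad vertices, and let $V$ be the set of their neighbors that were bad in the preceding round. The expander mixing inequality gives
$$\frac{\Delta|U|}{60}\le\frac{\Delta|U||V|}{|G|}+\frac{\Delta}{240}\sqrt{|U||V|}.$$
This forces $|V|\ge2|U|$.

A set $S$ of wrong outputs touches at least $|S|/\Delta$ bad vertices of round $r$. For small $\delta$, we can trace these back to at least $2^{r-1}|S|/\Delta$ bad vertices of round 1. Each has its own wrong input edge. Taking $2^{r-1}\ge2\Delta$ proves (a). □

### C.2. Register machines

A *register machine* has a bounded number of registers of three kinds:

- A *control register* holds a constant word of $\mathcal H$, representing one bit.
- A *tape register* holds the word $u\mapsto\langle z,u\rangle$, representing a circular tape $z\in\mathbb F_2^m$.
- A *memory register* holds a word of $\mathcal C$, representing its $L$ bits on $I$.

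The machine also reads a bounded number of single genes outside the registers, called *ports*.

One step is governed by a fixed finite automaton. The automaton reads the control bits, the first bit of each tape, and the ports. It sets the control bits. It may also flip the first bit of a tape, rotate a tape, apply a move to a memory register, or load fixed words into registers. It has no direct access to the bits stored in memory registers.

Such a step is a local operation on codewords. The first tape bit equals $x(u)+x(u+e_1)$ for every $u$. Flipping that bit adds a fixed word, and rotation permutes coordinates. Output coordinate number $v$ evaluates the automaton from the control and tape registers at $u=v\bmod L$, and then performs its share of the chosen operation.

This defines a map $F$ on arbitrary register contents. Each output bit reads the ports and boundedly many register bits. Each register bit is read by at most a bounded number $B$ of output bits.

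We implement the machine with one gene per register bit. The update applies $F$, then a $4B$-corrector to each register, and then independent flips of probability $\tilde p$. Each of these genes has at most a bounded number $D'$ of regulators in the registers. We may assume $\delta\le1/4$.

The *logical state* is the tuple of codewords obtained by running the automaton without noise on the actual port values. A register gene is *wrong* if it differs from the logical state. Let $E_t$ be the set of wrong genes at time $t$. Put $h=\lfloor\delta L\rfloor$, and call the machine *healthy* if $|E_t|<h$.

**Lemma 4** (Stability)**.** *Fix a machine and $\Lambda>0$. There is a $p_0>0$ such that the following holds for $0<\tilde p\le p_0$, $q=4\sqrt{\tilde p}$, and all $L$ sufficiently large in terms of $\tilde p$. Suppose the machine is healthy at a stopping time $t_0$. Conditionally on the past, and however the port values depend on the past:*

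*(a) The machine is unhealthy at time $t_0+1$ with probability at most $2^{-\Lambda L}$.*

*(b) For $m\le i\le L$, any given register gene is wrong at time $t_0+i$ with probability at most $2q$.*

*Proof.* Let $S\subset E_{t+1}$ with $|S|\le h$. Either at least half of $S$ was flipped in the last step, or at least half of $S$ was wrong before the flips. In the second case, the corrector property gives at least $2B|S|$ wrong output bits of $F$ that are read by $S$. Consequently

$$E_t\text{ contains at least }2|S|\text{ of the regulators of }S.\tag{C.1}$$

For (a), take $|S|=h$. Health at time $t_0$ excludes (C.1), so at least $h/2$ register genes must have been flipped. This has probability at most $2^{CL}\tilde p^{\,h/2}$, which is at most $2^{-\Lambda L}$ for small $p_0$.

For (b), we show by induction on $i$ that every $S$ with $|S|\ge h2^{-i}$ satisfies
$$\Pr(S\subset E_{t_0+i},\text{ and healthy through time }t_0+i)\le q^{|S|}.$$
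The event is empty if $|S|\ge h$, which covers $i=0$. Otherwise the two cases above bound its probability by
$$2^{|S|}\tilde p^{\,|S|/2}+2^{D'|S|}q^{2|S|}\le2(q/2)^{|S|}\le q^{|S|},$$
provided $2^{D'}q\le1/2$. For $i\ge m$ the bound applies to singletons. Adding the probability of a loss of health, at most $L2^{-\Lambda L}\le q$, proves (b). □

The proof of (a) also gives a *restart property*. Suppose some registers together have fewer than $h$ wrong genes, and every wrong output bit of $F$ reads one of those wrong genes. Then the whole machine is healthy at the next step except with probability $2^{-\Lambda L}$, whatever the other registers contain.

## Appendix D. Proof of Lemma 2

Put $L=32k=2^m$.

### D.1. Reduction to small noise

The network will consist of deterministic genes and *coins*, which are genes without regulators. Replace each deterministic gene by an odd number $r$ of copies. Each copy applies the original rule to the majority values of its regulators. Coins are not copied.

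The majority values and the coins then evolve as the original network does, with deterministic genes flipped independently with probability $\tilde p=\Pr(\mathrm{Bin}(r,p)>r/2)$. Choose $r=r(p)$ so that $\tilde p\le p_0$, where $p_0$ is an absolute constant fixed below. The size and the in-degree grow by at most the factor $r$. Until the end of D.6, we work with majority values.

A fair coin remains fair under perturbation. A coin $U_j$ with unknown entry $\theta_j$ has bias
$$\beta_j=\mathrm E(-1)^{U_j}=(1-2p)(1-2\theta_j).$$
Put $\beta^\circ=(1-2p)/2$. Every bias in $[0,2\beta^\circ]$ is attainable.

### D.2. Encoding the array

The *source* consists of the unknown coins $U_1,\dots,U_{d_0}$ and a chain of genes $V_1,\dots,V_{2d_0}$. Gene $V_i$ computes the XOR of its predecessor and one coin, with $V_0=0$. Coin $U_j$ is used at the two positions $d_0+1-j$ and $d_0+j$.

The output $V(t)=V_{2d_0}(t)$ is the XOR of $2d_0$ flips and of the bits
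$$U_j(t-d_0-j),\quad U_j(t-d_0+j-1),\qquad j\in[d_0].$$
Outputs at different times use different flips. In $V(t)\oplus V(t+2j-1)$, exactly one coin value occurs twice and cancels, and it belongs to $U_j$. Hence

$$\varphi_j:=\mathrm E(-1)^{V(t)\oplus V(t+2j-1)}=(1-2\tilde p)^{4d_0}\,\beta_j^{-2}\prod_{l=1}^{d_0}\beta_l^4 .\tag{D.1}$$

Let $\varphi^\circ$ be this value when all biases equal $\beta^\circ$. For small $c_p\le1$ and $\tilde p\le1/4$, we have $\varphi^\circ\ge(\beta^\circ/2)^{4d_0}\ge2^{-k}$.

Given $a$ and $\varepsilon$, prescribe the binary expansion of $(1+\varphi_j)/2$ to consist of the following, in order:

1. the first $6k$ digits of $(1+\varphi^\circ)/2$;
2. $k$ digits encoding $a_{j1},\dots,a_{jk}$;
3. the $k$ digits of $\varepsilon$;
4. a final digit 1.

Then $y_j=\ln(\varphi_j/\varphi^\circ)=O(2^{-5k})$. Equation (D.1) is solved by
$$\ln\frac{\beta_j}{\beta^\circ}=\frac{\sum_ly_l}{2d_0-1}-\frac{y_j}2 .$$
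For large $k$ these biases are attainable, and

$$|\beta_j-\beta^\circ|\le2^{-4k}.\tag{D.2}$$

This defines the parameter $\theta$ in Lemma 2(b).

### D.3. Reading and writing memory

The source output is a port of a register machine. Three fair coins are also ports. The coin $\xi$ supplies random bits, $\sigma$ selects addresses, and $\omega$ triggers restarts. Using some tapes as position markers, the automaton can run any fixed algorithm that needs $O(m)$ bits of workspace.

**Reading.** Attach to each memory register a binary tree of depth $m$ whose leaves are its coordinates in $I$. Each internal node is a gene that copies its left or right child according to the single coin $\sigma$. The root is a port.

At time $t+m$, the root equals the value at time $t$ of the leaf addressed by $\sigma(t),\dots,\sigma(t+m-1)$, XORed with $m$ flips. The address and these flips are independent of each other and of the leaves at time $t$.

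To read a given leaf, the machine makes $L^6$ attempts while leaving its memory unchanged. In each attempt it waits $m$ steps and then compares the next $m$ values of $\sigma$ with the desired address. If they match, it counts the corresponding root value as a vote. Otherwise it casts no vote. The result is the majority of the votes. The procedure uses $O(m)$ workspace and time polynomial in $L$.

Score a correct vote as $1$, an incorrect vote as $-1$, and no vote as $0$. If an attempt starts healthy and $q\le1/8$, Lemma 4(b) shows that its conditional expected score is at least
$$L^{-1}(1-2\tilde p)^m(1-4q)\ge1/(2L^2).$$
Apply the Azuma–Hoeffding inequality, giving the score $1$ to attempts that start after a loss of health. This gives

$$\Pr(\text{a reading is wrong and the machine stays healthy during it})\le e^{-L^2/8}.\tag{D.3}$$

**Writing.** Suppose the desired contents of a memory register can be computed bit by bit, in $O(m)$ workspace, from the other registers. Copying a number and adding one to it are examples. The machine repeatedly applies a uniformly random move to the register, reads it, and stops when the contents are as desired. The list of moves is padded with identities so that its length is a power of two.

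By Lemma 3, this is a random walk on a connected regular multigraph of bounded degree with vertex set $\mathcal C$, and a target vertex exists. With correct readings, the expected number of moves is $O(|\mathcal C|^2)=2^{O(L)}$. The logical contents are a codeword at every step.

### D.4. The program and its restart

The *main machine* starts from fixed words, which record $d_0$, and runs the following program.

1. Draw $j\in[d_0]$ and $i\in[k]$ uniformly.
2. Perform $2^{17k}$ trials. In each, wait $2d_0+1$ steps, and then test whether two source outputs $2j-1$ steps apart agree. Keep the numbers of trials and agreements in memory registers.
3. Read $a_{ji}$ and $\varepsilon$ from the digits of the observed frequency of agreement. Set $b=a_{ji}$ with probability $\varepsilon$, and otherwise let $b$ be a fair sign.
4. Clear everything except $z=(j,i,b)$, which is kept in tape and control registers. Halt in a logical state that depends only on $z$.

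The delay in step 2 can be timed exactly. A delay of $um+v$ steps, with $v<m$, consists of $u$ rotations of a tape, each decrementing a binary counter, and $v$ steps of a prepared marker tape.

Each trial uses only source randomness generated after it begins. The outcomes are therefore independent, with success probability $(1+\varphi_j)/2$. This probability is at distance $2^{-8k-1}$ from the nearest multiple of $2^{-8k}$. By Hoeffding's inequality, the first $8k$ digits of the observed frequency are correct except with probability $2\exp(-2^{k-1})$.

With correct readings the expected running time is $2^{O(L)}$. Hence there is an absolute constant $C_1$ such that a run with correct readings halts within $t_1=2^{C_1L}$ steps except with probability $2^{-L}$. Its output law is within $O(2^{-L})$ of $\nu_{a,\varepsilon}$. The actual logical run can be coupled with such a run until its first wrong reading.

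Restarts are produced by a *timer*. This is a separate group of registers that reads only itself and $\omega$. When $\omega=0$, it loads its initial words regardless of its contents. While $\omega=1$, it runs a binary counter through all $L$ values a fixed number of times. This takes a deterministic number $T$ of steps, and we can arrange that
$$(C_1+4)L\le T\le C_2L$$
for an absolute constant $C_2$. After $T$ consecutive ones, the timer raises an alarm control bit for one step and then waits for a zero.

Each output bit of $F$ in the main machine takes its initial value whenever the copy of the alarm bit that it reads is 1, regardless of its other inputs.

The timer and the main machine together form one register machine, which is now fixed. Apply Lemma 4 with $\Lambda=2C_2+2$. This determines $p_0$, which we decrease as required in D.2, D.3 and D.6. Before the copying in D.1, the network has $O(L)$ genes and bounded in-degree.

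### D.5. The steady state is usually halted

Consider the stationary chain indexed by all integers. A restart follows every occurrence of the pattern $01^T$ in $\omega$. We define the logical state of the timer from the last zero, and that of the main machine from the last restart.

The pattern has probability $2^{-T-1}$ at each position. A union bound, together with independence on disjoint time intervals, shows that both of the following hold with probability $1-O(2^{-L})$:

- The last restart before time 0 occurred between $t_1$ and $2^{2T}$ steps earlier.
- At time 0 the timer has counted at most $T/2$ consecutive ones.

Condition on a sequence $\omega$ with these properties. All other coins and flips keep their laws, so Lemma 4 and (D.3) still apply.

The zero that began the last restart loaded the timer with exact codewords before the flips. By Lemma 4(a), applied to the timer alone, the timer was then healthy until the alarm, except with probability $(T+1)2^{-\Lambda L}$. At the alarm, every wrong output bit of $F$ reads a wrong timer gene. The restart property therefore makes the whole machine healthy, except with probability $2^{-\Lambda L}$, whatever the earlier state of the main machine.

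The probability of a later loss of health or a wrong reading before time 0 is at most
$$2^{2T}\big(2^{-\Lambda L}+e^{-L^2/8}\big)=O(2^{-L}).$$

Let $H_z$ be the set of states that are healthy relative to a logical state in which the main machine has halted with output $z$ and the timer has counted at most $T/2$ ones. We have shown that the stationary state $X_0$ can be coupled with $Z\sim\nu_{a,\varepsilon}$ so that

$$\Pr(X_0\notin H_Z)=O(2^{-L}).\tag{D.4}$$

### D.6. A halted network forgets everything except its output

The wrong genes could in principle retain information about $a$. We now exclude this.

Set all biases to $\beta^\circ$, and start two copies of the network at arbitrary states of $H_z$. Run them for $t_2=L2^{2k}$ steps, divided into blocks of length $L$. Use the same new coin values in both copies. Use the same flips as well, except in the last step of each block. In that step, couple each deterministic gene maximally and independently. A gene whose two values differ before the flip then agrees afterwards with probability $2\tilde p$, and all other genes agree. Once the copies coincide, they remain equal.

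Except with probability $2^{2k+1-L}$, the coin $\omega$ equals zero at one of the first $L-1$ times of every block. Condition on such a sequence. Then no alarm occurs, and the two logical states agree at the end of each block. This holds even if the tree roots differ, because a halted automaton ignores them.

Suppose both copies are healthy at the start of a block. We count the genes that differ just before the last flips of that block.

- The source genes agree, since they depend only on the preceding $2d_0<L$ steps.
- A register gene can differ only if one of its register regulators is wrong in one of the copies. By Lemma 4(b), this has probability at most $4D'q$.
- A tree gene differs only if its addressed leaf differed at the relevant time, at most $m$ steps earlier. The address is independent of the leaves at that time, so this has probability at most $4q$.

The expected count is thus at most $C_3qL$ for an absolute constant $C_3$. By Markov's inequality, the copies merge in this block with probability at least
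$$\tfrac12(2\tilde p)^{2C_3qL}.$$
Since $q\ln(1/\tilde p)\to0$ as $\tilde p\to0$, this is at least $2^{-k}$ when $p_0$ is small and $k$ is large.

There are $2^{2k}$ blocks, and a loss of health in either copy has probability at most $2t_22^{-\Lambda L}$. The copies therefore merge by time $t_2$ except with probability $O(2^{-k})$.

Now return to the full network of D.1. When the majority values and coins of two copies agree, their full states can be made to agree one step later. For each $z$, fix a full state whose majority values and coins form a state of $H_z$. Let $Q(z,\cdot)$ be the law after $t_2+1$ steps from that state, with all biases equal to $\beta^\circ$.

By (D.2), using $\theta$ instead changes the law of these steps by at most $(t_2+1)d_02^{-4k}=O(2^{-k})$. So from every state of $H_z$, the law after $t_2+1$ steps under $\theta$ is within $O(2^{-k})$ of $Q(z,\cdot)$. Stationarity and (D.4) give
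$$\mathrm{TV}(\pi_\theta,\nu_{a,\varepsilon}Q)=O(2^{-k}),$$
which is part (b).

Finally, let $\rho$ return the output of the halted configuration nearest to the majority values of the main registers. Distinct halted configurations are at distance at least $L/2$, and a healthy machine has fewer than $L/4$ wrong genes. The run defining $Q(z,\cdot)$ stays healthy and has no alarm except with probability $O(2^{-k})$. This proves part (a). □
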